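# Target Control of Directed Networks with Unknown Link Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract—** Target control seeks to steer a chosen set $S$ of network nodes with few external sources. Li et al. count these sources by covering $S$ with disjoint paths and circles. This count can far exceed the true minimum, because a smaller allocation may exploit the timing of signals. We ask how many sources are needed when the timing cannot be relied on. Every link, including those leaving the sources, carries an arbitrary nonzero strictly proper rational transfer function times a generic weight. If every circle contains a target, the answer is exactly the path-cover number. More generally, if every circle contains a target or a node with a self-loop, we give an exact formula for the worst-case target controllable dimension. The worst case is attained by pure delays of at most $2|V|+1$ steps. It is computed by one maximum flow in time $O(|S|^{3/2}|V|^{1/2}|E|)$, and the minimum number of sources follows in polynomial time. On arbitrary networks the formula errs by at most a feedback vertex number, and the minimum number of sources is NP-hard to approximate within $|V|^{1-\varepsilon}$.

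## I. Introduction

The structural controllability of a linear network $\dot{\mathbf x}=A\mathbf x+B\mathbf u$ is decided by its graph [1]. A maximum matching gives the minimum number of control sources [2], and disjoint paths and circles give the controllable dimension [3]. Often only a target set $S$ has to be controlled [4], and then much less is known. A graph criterion for this case was posed as an open problem by Murota and Poljak [5]; see also [6]. Exact criteria exist for symmetric networks [7] and generically diagonalizable networks [8], while minimizing the number of actuated nodes is NP-hard [9].

In [10], Li et al. cover $S$ by node-disjoint paths and circles and assign one source to each path. Their maximum-flow algorithm, MFTP, finds the least number $\pi$ of paths. Such a cover is sufficient for target controllability [11], and $\max\{1,\pi\}$ is stated in [10] to be the minimum number of sources. However, a cover is not necessary [4], [6]. One source can control many targets if its signal reaches them with different lags. Such an allocation may fail as soon as one link becomes slower. This leads to the question of this paper: *is the path cover exactly what is needed for target control to survive every choice of link dynamics?*

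The answer depends on the circles that avoid $S$. With generic weights and arbitrary nonzero strictly proper rational dynamics on all links, we prove the following.

1. If every circle contains a target, the answer is yes. The worst-case controllable dimension is the largest number of targets that can be covered, and exactly $\max\{1,\pi\}$ sources are needed (Theorem 4).
2. If every circle contains a target or a node with a self-loop, fewer sources may suffice. A layered flow network gives the exact dimension and the exact number of sources (Theorems 1–3). This class includes all networks in which every non-target node has a self-loop.
3. On arbitrary networks the layered flow gives upper and lower bounds that differ by a feedback vertex number. It is NP-hard to tell whether one source suffices or $|V|^{1-\varepsilon}$ are needed (Theorem 5).

There are several related works. Control of the whole network has been studied under prescribed delays [12] and with nodal self-dynamics [13]. In [14], local dynamics are designed to gain output controllability, whereas here they are chosen adversarially. Feedback vertex sets also govern a different, nonlinear notion of control [15]. We know of no earlier characterization of worst-case target controllability over link dynamics.

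## II. Target Control of Networks with Link Dynamics

### A. Robust target controllability

Let $D$ be a digraph on a set $V$ of $N$ nodes, with self-loops allowed, and let $\emptyset\ne S\subseteq V$. As in [10], a *circle* is a simple directed cycle. An *allocation* is a set $U$ of sources together with links from $U$ to $V$, where one source may feed several nodes. Denote the resulting digraph by $G=(U\cup V,E)$.

Each link $e$ has a weight $a_e$ and a nonzero real rational function $g_e(z)$ with $g_e(0)=0$. Here $z$ is the unit delay in discrete time, or $1/s$ in continuous time. The signals satisfy

$$x_w=\sum_{e=(v,w)}a_e\,g_e(z)\,x_v\qquad(w\in V),\tag{1}$$

where the $x_u$, $u\in U$, are the inputs. The structural model of [10] is the case $g_e=z$. *Pure delays* are the case $g_e=z^{\tau_e}$ with integers $\tau_e\ge1$. They amount to subdividing links by non-target nodes in that model.

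Let $T(z)$ be the transfer matrix from $U$ to $S$. The target values reachable from rest form the column span of the Taylor coefficients of $T$, which are the matrices $CA^jB$ of any realization.

Let $\mathbb K\subset\mathbb C$ be the algebraic closure of the field generated by the coefficients of the $g_e$. The weights are *generic* if they are algebraically independent over $\mathbb K$, as almost all real weights are. The Taylor coefficients are polynomials in the weights over $\mathbb K$. Hence all generic weights give the same reachable dimension $d(g)$, and no weights give more. In particular, adding links cannot decrease $d(g)$.

*Definition 1.* The *worst-case dimension* is $d_{\min}=\min_g d(g)$. An allocation is *robust* if $d_{\min}=|S|$. The least number of sources in a robust allocation is denoted by $M$.

Only the allocation must be chosen without knowing $g$. The input signals may depend on it.

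A node that cannot be reached from $U$ carries the zero signal and can be deleted. **We therefore assume that every node of $V$ is reachable from $U$.**

### B. Converting target controllability into an adjoint problem

Let $\Lambda$ consist of $\infty$ and all zeros and poles of the $g_e$. Let $\mathcal O$ be the space of complex rational functions whose poles lie in $\Lambda\setminus\{0\}$. By partial fractions, $\mathcal O$ has a basis in $\mathbb K(z)$.

For $y=(y_v)_{v\in V}$, put $y_u=0$ for $u\in U$ and define

$$r_v(a,y)=y_v-\sum_{e=(v,w)}a_eg_ey_w\qquad(v\in U\cup V).$$

The *adjoint condition at $v$* requires $r_v$ to be constant if $v\in S$, and zero otherwise. Let $\mathcal Y$ be the space of all $y\in\mathcal O^V$ that satisfy every adjoint condition.

The first lemma adapts the classical fact that the nonzero modes of an accessible structured system are generically controllable [16].

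**Lemma 1.** *Consider any digraph with link functions $g_e$ and generic weights. Suppose that $\lambda\notin\Lambda$ and that a complex vector $\eta\neq0$ satisfies*

$$\eta_v=\sum_{e=(v,w)}a_eg_e(\lambda)\eta_w$$

*at every node. Then no link enters the support $W$ of $\eta$ from outside.*

*Proof.* Scale one entry of $\eta$ to $1$. The field $\mathbb K(\lambda,\eta)$ then has transcendence degree at most $|W|$ over $\mathbb K$. The equation at each $v\in W$ is a nontrivial linear equation, over this field, in the weights leaving $v$. The same holds at an outside node with a link into $W$.

If such a node exists, we have $|W|+1$ nontrivial equations on disjoint sets of weights. The weights then have transcendence degree at most $|W|+|E|-(|W|+1)<|E|$, a contradiction. $\Box$

**Lemma 2.** *For generic weights, $d(g)=|S|-\dim\mathcal Y$.*

*Proof.* Extend $c\in\mathbb C^S$ by zero to $V$. Since $g_e(0)=0$, the equations $r_v=c_v$ for $v\in V$ have a unique rational solution $y$. It is regular at $0$, and $y(0)=c$. The entry of $c^TT(z)$ at a source $u$ is $-r_u$. So the vectors $c$ that annihilate the reachable space correspond linearly and bijectively to the rational $y$ satisfying all adjoint conditions.

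Suppose such a $y$ has a pole $\lambda\notin\Lambda$, and let $j$ be its largest order among the components. Then $\eta=\lim_{z\to\lambda}(z-\lambda)^jy$ satisfies the equations of Lemma 1 and vanishes on $U$. Since every node is reachable from $U$, some link enters its support. This is impossible, so $y\in\mathcal O^V$. $\Box$

## III. Transformation to a Layered Network Flow Problem

In this section we define a combinatorial deficiency $\delta$ and compute it by a maximum flow. We then relate it to the worst-case dimension.

### A. Preliminaries and definitions

*Feedback number.* Write $\operatorname{fvs}(H)$ for the least number of nodes that meet every circle of a digraph $H$. Let $L$ be the set of non-target nodes with a self-loop, and put

$$\varphi=\operatorname{fvs}\big(D-(S\cup L)\big).$$

Thus $\varphi=0$ means that every circle contains a target or a node with a self-loop.

*Height function.* Put $\kappa=-1$ on $S$, $\kappa=1$ on $L$, and $\kappa=0$ elsewhere. A *height function* is a map $h:U\cup V\to\mathbb Z_{\ge0}$ that vanishes on $U$. Let $h^+(v)$ be the largest height of an out-neighbor of $v$, or $0$ if there is none. Define

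$$q_h(v)=\begin{cases}h^+(v),&h(v)=0,\\ \max\{h^+(v),\,h(v)+\kappa(v)\},&h(v)>0.\end{cases}$$

*Deficiency.* Put

$$\gamma(h)=\sum_{v\in U\cup V}\big(h(v)-q_h(v)\big),\qquad \delta=\max_h\gamma(h).\tag{2}$$

A target contributes $\min\{h-h^+,1\}$ to $\gamma$. Any other node contributes $-\max\{h^+-h,\ \kappa\,\mathbf 1_{h>0}\}\le0$. Hence $0\le\delta\le|S|$. When $S=V$, an indicator function with $\gamma>0$ is precisely a dilation in the sense of [1].

*Integral duality.* Suppose a linear program has integer data and its matrix is, up to signs of rows and columns, the incidence matrix of a bipartite multigraph. If the program and its dual are feasible, both have integral optimal solutions of equal value [17].

*Algebraic sets.* We use three standard facts [18].

- (F1) Adding $j$ equations that hold at a point lowers the local dimension there by at most $j$.
- (F2) A nonconstant polynomial function on an irreducible complex affine variety is unbounded.
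- (F3) Let $\Pi$ be a product of projective spaces. An algebraic subset of $\mathbb C^n\times\Pi$ defined over $\mathbb K$ projects onto an algebraic subset of $\mathbb C^n$ defined over $\mathbb K$.

### B. From height functions to a maximum flow

We repeat the node splitting of [10] on several layers and shift the splitting arcs by $\kappa$. All arcs have capacity one.

a) Create nodes $w^{in}_j$ for $w\in V$ and $1\le j\le|S|$. Create nodes $v^{out}_j$ for $v\in U\cup V$ and $1\le j\le|S|+1$.

b) For each link $(v,w)$ and each $j\le|S|$, add the arc $w_j^{in}\to v_j^{out}$.

c) Add the arc $w^{in}_j\to w^{out}_{j+\kappa(w)}$ whenever $j+\kappa(w)\ge1$.

d) Join a flow source to every in-node, and every out-node to a flow sink.

Let $\operatorname{maxflow}(G)$ be the maximum flow value of this network.

**Theorem 1.** *We have $\delta=N|S|-\operatorname{maxflow}(G)$. This number can be computed in time $O(|S|^{3/2}|V|^{1/2}|E|)$.*

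*Proof.* We first show that heights up to $|S|$ suffice. Suppose $1\le j\le\max h$ and no target has height $j$. Lower by one all heights that are at least $j$. The support of $h$ does not grow, and the positive part of $h^+-h$ does not increase. A target with $h>h^+$ keeps this property, since only the values $j-1$ and $j$ are merged. So no contribution to $\gamma$ decreases. Repeating this step gives a maximizer with a target at every height $1,\dots,\max h$, so that $\max h\le|S|$.

By König's theorem, $N|S|-\operatorname{maxflow}(G)$ is the maximum of $|X|-|\Gamma(X)|$. Here $X$ ranges over sets of in-nodes and $\Gamma(X)$ is the set of adjacent out-nodes.

Given $h\le|S|$, take $X=\{w_j^{in}:j\le h(w)\}$. Then $\Gamma(X)$ contains at most $q_h(v)$ copies of each $v$, so $|X|-|\Gamma(X)|\ge\gamma(h)$.

Conversely, given $X$, let $h(w)$ be the number of copies of $w$ in $X$. By b), $\Gamma(X)$ contains at least $h^+(v)$ copies of $v$. If $h(v)>0$, it also contains at least $h(v)+\kappa(v)$ copies. For $\kappa(v)\le0$ this follows from c). For $v\in L$ it holds because $v_j^{in}$ is joined to both $v_j^{out}$ and $v_{j+1}^{out}$. Hence $|X|-|\Gamma(X)|\le\gamma(h)$.

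The flow is a bipartite matching problem with $N|S|$ nodes on one side and $O(|S||E|)$ arcs. The Hopcroft–Karp algorithm [17] gives the stated time. $\Box$

### C. The source allocation algorithm

Let $G_m$ be obtained from $D$ by adding $m$ sources, each linked to every node. It contains every allocation of $m$ sources, so $M$ is the least $m\ge1$ for which $G_m$ is robust. On $G_m$,

$$\gamma(h)=\gamma_0(h)-m\max h,\tag{3}$$

where $\gamma_0(h)\le|S|$ is the contribution of $V$. Thus $\delta(G_m)$ is nonincreasing in $m$ and vanishes at $m=|S|$.

*Step 1)* Use binary search and Theorem 1 to find the least $m\ge1$ with $\delta(G_m)=0$. Call it $M_0$.

*Step 2)* Return the allocation $G_{M_0}$.

### D. Equivalence of the flow problem and robust target controllability

**Theorem 2.** *For every network $G$ in which all nodes are reachable from the sources, the following hold.*

*a) Every choice of link dynamics satisfies $d(g)\ge|S|-\delta$.*

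*b) Some pure delays with $1\le\tau_e\le2N+1$ satisfy $d(g)\le|S|-\delta+\varphi$.*

*In particular, if every circle contains a target or a node with a self-loop, then $d_{\min}=|S|-\delta$.*

The proof uses a dual description of heights. Let $\emptyset\ne R\subseteq V$, and let $Z$ be the set of nodes of $G$ outside $R$ that have a link into $R$. In an *assignment*, each node of $R\cup Z$ either selects one of its links into $R$ or is *idle*. Only nodes of $R$ may be idle. Every node of $R$ must be idle or be the head of a selected link.

**Lemma 3.** *There is an assignment whose set $J$ of idle nodes satisfies*

$$|J\cap S|-|J\cap L|-|Z|\le\delta.$$

*Proof.* Minimize $\sum_{R\cup Z}q'_v-\sum_Rh'_w$, with $q'$ free and $h'\ge0$, subject to

$$q'_v-h'_w\ge0\ \text{ for each link }(v,w)\text{ into }R,\qquad q'_v-h'_v\ge\kappa(v)\ \text{ for }v\in R.$$

The dual multipliers have total exactly $1$ at each $q'_v$ and at least $1$ at each $h'_w$. So the integral dual solutions are the assignments, and the dual objective is $\sum_{v\in J}\kappa(v)$. The primal is feasible. So is the dual, since all of $R$ may be idle.

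Take integral optimal solutions, and put $h=h'+1$ on $R$ and $h=0$ elsewhere. Then $q_h\le q'+1$ on $R\cup Z$ and $q_h=0$ elsewhere. Therefore

$$\delta\ge\gamma(h)\ge\sum h'_w-\sum q'_v-|Z|=-\sum_{v\in J}\kappa(v)-|Z|.\qquad\Box$$

*Proof of Theorem 2a).* Fix $g$ and generic weights $a^*$, and let $n=\dim\mathcal Y$. By Lemma 2 we must show that $n\le\delta$, and we may assume $n\ge1$. Choose $y^*\in\mathcal Y$ whose support $R$ contains the support of every element of $\mathcal Y$. Take the assignment of Lemma 3 for this $R$. It suffices to derive a contradiction from

$$n+|Z|+|J\cap L|>|J\cap S|.\tag{4}$$

We use (4) to deform $y^*$ to infinity, and then show that the limit cannot exist.

*1. Choice of the weights to vary.* For each $w\in R\setminus J$, choose one selected link with head $w$ and call it a *pivot*. There are $|R\setminus J|+|Z|$ selected links, so exactly $|Z|$ are not pivots. Call these links, together with the self-loops at the nodes of $J\cap L$, *free*. There are $|Z|+|J\cap L|$ free links. All pivots and free links have distinct tails, and their heads lie in $R$.

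*2. An unbounded family of solutions.* Choose a finite-dimensional space $\mathcal P\subset\mathcal O$, with a basis in $\mathbb K(z)$, that contains all components of all elements of $\mathcal Y$. For complex weights $a$, let $\mathcal Y(a)$ consist of the $y\in\mathcal P^R$, extended by zero, that satisfy all adjoint conditions. This is the kernel of a matrix over $\mathbb K[a]$ whose rank is maximal at $a^*$. Hence $\dim\mathcal Y(a)=n$ near $a^*$.

Consider the algebraic set of pairs $(a,y)$ such that $y\in\mathcal Y(a)$ and $a=a^*$ outside the free links. At $(a^*,y^*)$ its dimension is $n+|Z|+|J\cap L|$. Impose the further equations

$$y_s(0)=y_s^*(0)\qquad(s\in J\cap S).$$

By (4) and (F1), the resulting set has an irreducible component $\mathcal X$ of positive dimension through $(a^*,y^*)$.

Suppose $y=y^*$ throughout $\mathcal X$. For a free link $e=(v,w)$, the adjoint condition at $v$ shows that $(a_e-a_e^*)g_ey_w^*$ is constant. It vanishes at $z=0$, while $g_ey_w^*\ne0$, so $a_e=a_e^*$. Then $\mathcal X$ would be a point. Hence $y$ is nonconstant on $\mathcal X$, and by (F2) it is unbounded.

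*3. The limit.* Take a sequence in $\mathcal X$ with $\|y\|\to\infty$ and $y/\|y\|\to\bar y\ne0$. For $v\in J\cap L$ with self-loop $e$, we may assume that the normalized vector $(1,a_e)$ tends to some $(\alpha_v,\beta_v)\ne0$. For $s\in J\cap S$, the constant $r_s=y_s(0)$ stays fixed along the sequence. Thus, for $a=a^*$ and $b=1$, the limit satisfies:

(i) at the tail $v$ of each pivot, $b\bar y_v-\sum_{e=(v,w)}a_eg_e\bar y_w$ is constant;

(ii) at each $v\in J\setminus L$, $r_v(a,\bar y)=0$;

(iii) at each $v\in J\cap L$ with self-loop $e$,

$$\alpha_v\Big(\bar y_v-\sum_{e'=(v,w)\ne e}a_{e'}g_{e'}\bar y_w\Big)=\beta_vg_e\bar y_v .$$

*4. The contradiction.* Let $\mathcal B$ be the set of $(a,b)$ for which (i)–(iii) have a solution with $0\ne\bar y\in\mathcal P^R$ and all $(\alpha_v,\beta_v)\neq0$. By (F3), $\mathcal B$ is an algebraic set defined over $\mathbb K$. It contains $(a^*,1)$, so by genericity it contains every $(a,1)$. Rescaling the expressions in (i) shows that it contains every $(a,b)$ with $b\neq0$. Being closed, it contains every $(a,b)$.

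Now take $b=0$, with $a_e=1$ on the pivots and $a_e=0$ elsewhere. For the pivot $e$ with head $w$, condition (i) says that $g_e\bar y_w$ is constant. Its value at $0$ is zero, so $\bar y_w=0$. Condition (ii) gives $\bar y_v=0$ on $J\setminus L$. Condition (iii) becomes $(\alpha_v-\beta_vg_e)\bar y_v=0$, which gives $\bar y_v=0$ because $g_e$ is nonconstant. Hence $\bar y=0$, a contradiction. $\Box$

*Proof of Theorem 2b).* Let $h$ attain $\delta$ and let $R$ be its support. Let $F\subseteq V\setminus(S\cup L)$ be a set of $\varphi$ nodes meeting every circle of $D-(S\cup L)$.

Call a link $e=(v,w)$ with $v,w\in R$ *slow*, and put $\epsilon_e=1$, if at least one of the following holds:

- $v\in S$;
- $h(w)<h(v)$;
- $h(w)=h(v)$ and $v\in L\cup F$.

Call every other link into $R$ *fast*, and put $\epsilon_e=0$.

Along a circle of fast links, $h$ is nondecreasing and hence constant. Such a circle would avoid $S\cup L\cup F$, so none exists. Let $\ell(v)\le N$ be the largest number of links on a fast path starting at $v$. We use $\ell$ as a nodewise time shift, as in [19]. For each link $e=(v,w)$ into $R$, set

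$$\tau_e=\ell(v)-\ell(w)+(N+1)\epsilon_e,$$

and set $\tau_e=1$ on all other links. Then $1\le\tau_e\le2N+1$.

We look for elements of $\mathcal Y$ of the form $y_v=z^{\ell(v)}P_v(z^{N+1})$, where $P_v$ is a polynomial of degree less than $h(v)$, and $P_v=0$ outside $R$. There are $\sum h(v)$ unknown coefficients. Substitution gives

$$r_v=z^{\ell(v)}Q_v(z^{N+1}),\qquad Q_v(\zeta)=P_v(\zeta)-\sum_{e=(v,w),\,w\in R}a_e\zeta^{\epsilon_e}P_w(\zeta).$$

The number of coefficients of $Q_v$ is at most the largest of $h(v)$ and the numbers $h(w)+\epsilon_e$. This gives the following bounds.

| Node $v$ | Coefficients of $Q_v$, at most |
|---|---|
| $v\notin R$ | $h^+=q_h$ |
| $v\in R\setminus(S\cup L\cup F)$ | $\max\{h,h^+\}=q_h$ |
| $v\in R\cap L$ | $\max\{h+1,h^+\}=q_h$ |
| $v\in R\cap F$ | $\max\{h+1,h^+\}\le q_h+1$ |
| $v\in R\cap S$ | $\max\{h,h^++1\}=q_h+1$ |

In the last case $\ell(v)=0$, so the constant coefficient of $Q_v$ is unrestricted. Setting all other coefficients to zero takes at most $\sum q_h(v)+\varphi$ homogeneous linear equations, and it ensures every adjoint condition. Hence $\dim\mathcal Y\ge\delta-\varphi$, and Lemma 2 completes the proof. $\Box$

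**Theorem 3.** *For every $D$ and $S$,*

$$\max\{1,M_0-\varphi\}\le M\le M_0.$$

*The same bounds hold if only pure delays are allowed. If $\varphi=0$, the algorithm of Section III-C finds a robust allocation with the minimum number of sources in polynomial time.*

*Proof.* By Theorem 2a), $G_{M_0}$ is robust. Let $1\le m<M_0-\varphi$. Then $\delta(G_{m+\varphi})>0$, so some $h\neq0$ has $\gamma_0(h)>(m+\varphi)\max h$. By (3), $\delta(G_m)>\varphi$. Theorem 2b) now gives pure delays for which $G_m$ is not target controllable. $\Box$

We can now identify what the path cover measures. Let $\rho$ be the largest number of targets covered by a node-disjoint family of circles and of paths of $G$ that start at sources. Recall that $\pi$ is the least number of paths in a node-disjoint family of paths and circles of $D$ covering $S$.

**Theorem 4.** *For every network in which all nodes are reachable from the sources,*

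$$\rho\le d_{\min}\le\rho+\operatorname{fvs}(D-S).$$

*If every circle contains a target, then $d_{\min}=\rho$ and $M=\max\{1,\pi\}$.*

*Proof.* Let $\delta'$ be defined by (2) with $\kappa$ replaced by $0$ on $L$. This changes $q_h$ only on $L$, and lowers it by at most one. Hence $\delta'-|L|\le\delta\le\delta'$.

With the new $\kappa$, the number $-\delta'$ is the minimum of $\sum_{U\cup V}q_v-\sum_Vh_w$ over integers $q,h\ge0$, subject to $q_v\ge h_w$ for all links $(v,w)$ and $q_v\ge h_v+\kappa(v)$ for $v\in V$. By integral duality, $\delta'$ is the least number of idle targets in a choice of the following kind. Each node selects at most one outgoing link, idle nodes lie in $V$ and select none, and each node of $V$ is idle or is the head of a selected link.

Discard selected links until every non-idle node of $V$ has exactly one entering it and every idle node has none. The remaining links form disjoint circles and paths from sources, covering exactly the non-idle nodes of $V$. Conversely, every such family gives a choice of this kind. Thus $\delta'=|S|-\rho$. The bounds follow from Theorem 2, since $\operatorname{fvs}(D-S)=|L|+\varphi$.

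Finally, $G_m$ has $\rho=|S|$ exactly when $m\ge\pi$. This gives the last assertion. $\Box$

For $S=V$, the number $\rho$ is Hosoe's controllable dimension [3]. Theorem 4 extends his formula, as a worst case, to every target set that meets all circles.

## IV. Networks with Arbitrary Loops

We now show that no polynomial-time formula covers all networks unless P $=$ NP. The reason is that the poles of a network have at least as many degrees of freedom as its feedback vertex number.

For a digraph $H$, let $A_H(z)$ have entry $a_eg_e(z)$ in position $(w,v)$ for each link $e=(v,w)$. Put

$$\Delta(z)=\det\big(I-A_H(z)\big)=\sum_{\mathcal C}(-1)^{|\mathcal C|}\prod_{e\text{ on }\mathcal C}a_eg_e(z),\tag{5}$$

where $\mathcal C$ ranges over families of disjoint circles. For fixed $g$, the map $a\mapsto\Delta$ is a polynomial map over $\mathbb K$ into a finite-dimensional space of rational functions. The Zariski closure $\mathcal V(H)$ of its image is an irreducible variety.

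**Lemma 4.** *For every choice of link dynamics, $\dim\mathcal V(H)\ge\operatorname{fvs}(H)$.*

*Proof.* We use induction on the number of nodes, and may assume that $H$ has a circle. The product of the $g_e$ along this circle is nonconstant, so it has a pole $\omega\in\mathbb C\cup\{\infty\}$. Let $t_e$ be the pole order of $g_e$ at $\omega$, counted negatively at a zero. Let $t^*>0$ be the largest total of the $t_e$ over a family of disjoint circles. Distinct families give distinct monomials in (5), so the generic $\Delta$ has a pole of order exactly $t^*$ at $\omega$.

By duality for the assignment problem [17], there are numbers $\alpha_v,\beta_v$ with

$$\alpha_v+\beta_w\ge t_{(v,w)},\qquad\alpha_v+\beta_v\ge0,\qquad\sum_v(\alpha_v+\beta_v)=t^*.$$

Choose $v$ with $\alpha_v+\beta_v>0$. Every family that avoids $v$ has total less than $t^*$. So every member of $\mathcal V(H-v)$ has pole order less than $t^*$ at $\omega$.

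Setting weights to zero shows that $\mathcal V(H-v)\subseteq\mathcal V(H)$, and we have just shown that this inclusion is strict. By irreducibility and induction,

$$\dim\mathcal V(H)\ge1+\operatorname{fvs}(H-v)\ge\operatorname{fvs}(H).\qquad\Box$$

**Theorem 5.** *For each fixed $0<\varepsilon<1$, it is NP-hard to distinguish $M=1$ from $M>N^{1-\varepsilon}$. Deciding whether a given single-source allocation is robust is coNP-hard. Both statements hold for networks without self-loops, and also when only pure delays are allowed.*

*Proof.* We reduce from vertex cover [20], which remains NP-hard on connected graphs. Take a connected graph on $n\ge2$ nodes and an integer $1\le k<n$. Replace each edge by two opposite links. The resulting digraph $H$ is strongly connected, and $\operatorname{fvs}(H)$ is the vertex cover number.

Choose a node $v_0$ of $H$ and attach a path $v_0\to s_0\to\dots\to s_k$ of $k+1$ new nodes, which are the targets. Let $D$ consist of $p$ disjoint copies of this network. Then $N\le2pn$.

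*Case 1: $\operatorname{fvs}(H)\le k$.* Here $\varphi\le pk$. In each copy put $h=k+1$ on $H$ and $h(s_i)=k+1-i$. This gives $\delta(G_m)\ge(p-m)(k+1)$. By Theorem 2b), some pure delays on $G_m$ give

$$d(g)\le|S|-p+m(k+1).$$

Hence $M\ge p/(k+1)\ge p/n$.

*Case 2: $\operatorname{fvs}(H)>k$.* Link one source to $v_0$ in every copy. Fix any $g$, generic weights and $y\in\mathcal Y$, and consider one copy. Let $f=a_eg_ey_{s_0}$ for $e=(v_0,s_0)$. The adjoint conditions give

$$y_H^T\big(I-A_H(z)\big)=f(z)\,\mathbf e_{v_0}^T,\qquad f=\sum_{i=0}^kc_i\,\psi_i(z).$$

Here $\psi_i$ is the product of the link functions on the path from $v_0$ to $s_i$, and $c_i$ is a nonzero multiple of $y_{s_i}(0)$.

Let $\lambda\notin\Lambda$ be a zero of $\Delta$, and take $\xi\ne0$ with $(I-A_H(\lambda))\xi=0$. Lemma 1, applied to $H$ with its links reversed, and strong connectivity give $\xi_{v_0}\neq0$. Since $y$ is regular at $\lambda$, it follows that $f(\lambda)=0$.

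Suppose $f\ne0$. Let $\mathbb K'$ be the algebraic closure of the field generated over $\mathbb K$ by the ratios of the $c_i$ to a nonzero one. Its transcendence degree is at most $k$. Every finite zero or pole of $\Delta$ lies in $\Lambda$ or is a zero of $f$, so it belongs to $\mathbb K'$. Since $\Delta(0)=1$, we obtain $\Delta\in\mathbb K'(z)$. But for generic weights the coordinates of $\Delta$ have transcendence degree $\dim\mathcal V(H)$, which exceeds $k$ by Lemma 4.

Hence $f=0$. The $\psi_i$ vanish to distinct orders at $0$, so all $c_i$ are zero. This holds in every copy, so $y(0)=0$ and therefore $y=0$. By Lemma 2 the allocation is robust, and $M=1$.

For the first statement, take $p=n^j$ with a fixed integer $j>3/\varepsilon$. In Case 1 we then have $M\ge n^{j-1}>N^{1-\varepsilon}$, since $N\le n^{j+2}$. For the second statement, take $p=k+2$ and the allocation of Case 2. $\Box$

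## V. Illustrative Examples

### A. An allocation that relies on timing

Let $D$ consist of $p$ disjoint paths with $p$ nodes each, and let the targets be their last nodes. Link one source to the $i$th node of the $i$th path, for every $i$. If every $g_e$ equals $z$, the transfer functions to the targets are nonzero multiples of $z^p,\dots,z$. So one source suffices in the model of [10], although $\pi=p$.

By Theorem 4, $M=p$. Every allocation with fewer sources than MFTP prescribes fails for some delays.

### B. Self-loops allow sources to be shared

Let $D$ consist of $p$ copies of a path $v\to s_1\to\dots\to s_k$, where the $s_i$ are targets and $v$ is a non-target with a self-loop. Then $\pi=p$ and $\varphi=0$.

In one copy the targets contribute at most $\min\{h(s_1),k\}$ to $\gamma_0$. If $h(s_1)>0$, the node $v$ contributes at most $-1$. Hence

$$\gamma_0(h)\le p\,\frac{k-1}{k}\max h,$$

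with equality for $h(v)=k$ and $h(s_i)=k+1-i$. By (3) and Theorem 3,

$$M=\max\Big\{1,\Big\lceil\frac{p(k-1)}k\Big\rceil\Big\}.$$

For $k=2$, one source serves two copies whatever the link dynamics are. No path cover detects this saving.

## VI. Discussions and Conclusion

The path-cover number of Li et al. has an exact control-theoretic meaning. When every circle contains a target, it is the number of sources needed for generic target controllability under all strictly proper rational link dynamics. Self-loops at non-target nodes can lower this number. As long as every circle contains a target or a node with a self-loop, a layered maximum flow gives the exact value, and short pure delays are the worst case.

For the remaining networks we have proved bounds and hardness, but no exact characterization. It remains open whether their worst case is also attained by pure delays of polynomial size. Our results concern reachability only, and the control energy of robust allocations is a natural next question.

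## References

[1] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[2] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, "Controllability of complex networks," *Nature*, vol. 473, 2011.

[3] S. Hosoe, "Determination of generic dimensions of controllable subspaces and its application," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[4] J. Gao, Y.-Y. Liu, R. M. D'Souza, and A.-L. Barabási, "Target control of complex networks," *Nature Commun.*, vol. 5, 2014.

[5] K. Murota and S. Poljak, "Note on a graph-theoretic criterion for structural output controllability," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[6] C. Commault, J. van der Woude, and P. Frasca, "Functional target controllability of networks: structural properties and efficient algorithms," arXiv:1903.07267.

[7] J. Li, X. Chen, S. Pequito, G. J. Pappas, and V. M. Preciado, "Structural target controllability of undirected networks," arXiv:1809.06773.

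[8] Y. Zhang, T. Fernando, and M. Darouach, "Generic diagonalizability, structural functional observability and output controllability," *Automatica*, 2025.

[9] E. Czeizler, K.-C. Wu, C. Gratie, K. Kanhaiya, and I. Petre, "Structural target controllability of linear networks," *IEEE/ACM Trans. Comput. Biol. Bioinform.*, vol. 15, 2018.

[10] G. Li, X. Chen, P. Tang, G. Xiao, C. Wen, and L. Shi, "Target control of directed networks based on network flow problems," arXiv:1811.12024.

[11] L. Blackhall and D. J. Hill, "On the structural controllability of networks of linear systems," *IFAC Proc. Volumes*, vol. 43, 2010.

[12] J. van der Woude, T. Boukhobza, and C. Commault, "On structural behavioural controllability of linear discrete time systems with delays," *Syst. Control Lett.*, 2018.

[13] N. J. Cowan, E. J. Chastain, D. A. Vilhena, J. S. Freudenberg, and C. T. Bergstrom, "Nodal dynamics, not degree distributions, determine the structural controllability of complex networks," *PLoS ONE*, vol. 7, 2012.

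[14] M. Peruzzo, G. Baggio, and F. Ticozzi, "Obtaining structural network controllability with higher-order local dynamics," arXiv:2504.17417.

[15] B. Fiedler, A. Mochizuki, G. Kurosawa, and D. Saito, "Dynamics and control at feedback vertex sets. I," *J. Dynam. Differential Equations*, vol. 25, 2013.

[16] R. W. Shields and J. B. Pearson, "Structural controllability of multiinput linear systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[17] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[18] D. Mumford, *Algebraic Geometry I: Complex Projective Varieties*. Springer, 1976.

[19] L. Lücken, J. P. Pade, K. Knauer, and S. Yanchuk, "Reduction of interaction delays in networks," *Europhys. Lett.*, vol. 103, 2013.

[20] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.
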